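\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ip}[2]{\langle #1|#2 \rangle}
\newcommand{\proj}[1]{| #1 \rangle \langle #1 |}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\renewcommand{\figurename}{Algorithm}
\newcommand{\boxalgm}[3]{\begin{figure}[tb]\begin{center}\framebox{\begin{minipage}{.93\textwidth}#3\end{minipage}}\caption{#2}\label{#1}\end{center}\end{figure}}

\begin{document}

\title{Limits on superquadratic speedup of backtracking\\ by phase estimation of quantum walks}
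\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanaro's quantum backtracking algorithm detects a solution by applying phase estimation to a quantum walk on the backtracking tree, and is nearly quadratically faster than exploring the tree. We ask whether this method, with any choice of weights, phases, eigenvalue and precision, can do better on structured instances. The answer depends on how the depth $n$ of the tree compares with the number $t$ of walk steps. If $n=o(\log t)$, it cannot: whatever the degrees, a classical algorithm which can read the local parameters of the walk and sample children according to their weights can simulate it in time $t^{2+o(1)}$. So, for SAT on efficiently computable trees of sublinear depth, the classical randomised strong exponential time hypothesis implies that the exponent $1/2$ is optimal for this method. The condition on the depth is sharp. For every $\lambda>0$ we construct black-box instances with $n\le\lambda\log t$ on which Montanaro's own walk has a superquadratic speedup over every classical algorithm. For trees of bounded degree and large fixed $\lambda$, we show that the largest possible classical cost is $t^{\Theta(\log\lambda)}$. The simulations apply to algorithms which start the walk at the root and access it only through controlled steps.
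\end{abstract}

\section{Introduction}

A backtracking algorithm solves a constraint satisfaction problem by exploring a tree of partial assignments. A heuristic $h$ selects the next variable, and a predicate $P$ reports whether the current assignment is a solution, is a dead end, or is still undecided. Montanaro~\cite{montanaro18}, building on work of Belovs~\cite{belovs13}, showed that if the tree has $T$ vertices and depth $n$, then $O(\sqrt{Tn})$ steps of a quantum walk detect whether it contains a solution.

The square root cannot be improved in the worst case, because any one of many leaves might be the solution~\cite{bennett97,aaronson05}. However, that argument says nothing about a particular family of instances, where the shape of the tree may be related to the position of the solutions. The method also leaves a good deal of freedom: we can bias the walk towards promising branches, insert phases, or look at a different part of its spectrum. Farhi and Gutmann~\cite{farhi98} showed that interference can carry a quantum walk through some trees very quickly. Could a well-chosen walk therefore be more than quadratically faster than every classical algorithm?

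To state the question precisely, consider a finite tree with root $r$ and depth at most $n$, and a Hilbert space with one basis state per vertex. Let $\mathcal H_x$ be spanned by $x$ and its children. For each $x$ choose any unit vector $\ket{\psi_x}\in\mathcal H_x$ and any phase $\omega_x$, and define an operator on $\mathcal H_x$ by
\[ D_x=I-(1-\omega_x)\proj{\psi_x}. \]
Let $A$ and $B$ be the sets of vertices at even and odd depth. One step of the walk is
\[ W=R_BR_A,\qquad R_A=\bigoplus_{x\in A}D_x,\qquad R_B=\proj r+\bigoplus_{x\in B}D_x. \]
In {\em Montanaro's walk}, $\omega_x=1$ if $x$ is marked (is a solution) and $\omega_x=-1$ otherwise. Each $\ket{\psi_x}$ is a uniform superposition, except that $\ket{\psi_r}\propto\ket r+\sqrt n\sum_y\ket y$.

\boxalgm{alg:walk}{General walk algorithm with $t=m\tau$ steps}{
The integers $m,\tau\ge1$, the circuit in step 1(b) and the function in step 2 are fixed without access to the tree.
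\begin{enumerate}
\item Perform the following {\em test} $m$ times:
\begin{enumerate}
\item Prepare the walk register in the state $\ket r$, together with a fresh control register of any size.
\item Run a circuit which acts on the walk register only through at most $\tau$ uses of controlled-$W$ or controlled-$W^{-1}$.
\item Measure a control qubit, and accept or reject accordingly.
\end{enumerate}
\item Output a bit determined by the number of acceptances.
\end{enumerate}}

By a {\em walk algorithm} we mean any instance of Algorithm~\ref{alg:walk}. Montanaro's detection algorithm is the case where the test is phase estimation and accepts the eigenvalue 1.

A classical algorithm accesses the walk through {\em probes}. A probe at $x$ returns $\omega_x$ and $p_x=|\ip x{\psi_x}|^2$. If $p_x<1$, it also returns a fresh random child $y$, drawn with probability $p_{xy}=|\ip y{\psi_x}|^2/(1-p_x)$. For Montanaro's walk, the evaluations of $P$ and $h$ which implement one step also implement one probe. A classical algorithm {\em simulates} a walk algorithm if, on every input, their probabilities of outputting 1 differ by at most $1/100$. Its {\em cost} is its number of probes and arithmetic operations. Logarithms are to base 2, and $t\ge2$.

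\subsection{Results}

Our main result is that on shallow trees the quadratic speedup is the best possible, for every family of instances and every choice of walk.

\begin{thm}
\label{thm:shallow}
There is a universal constant $C$ such that, for every $0<\gamma\le1$, any walk algorithm with $t$ steps on a tree of depth at most $n$ and arbitrary degree can be simulated at cost
\[ t^{2+\gamma}\,(C/\gamma^4)^{n+1}. \]
In particular, the cost is $t^2\poly(\log t)$ for constant depth, $t^{2+o(1)}$ if $n=o(\log t)$, and $t^{2+O(\lambda\log(2/\lambda))}$ if $n\le\lambda\log t$ for a fixed $\lambda\le1$ and $t$ is large.
\end{thm}

The theorem is of interest for trees with a large branching factor, which arise when the variables have large domains or several variables are assigned at once. As soon as the depth is a constant multiple of $\log t$, the quadratic bound fails.

\begin{thm}
\label{thm:example}
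For each fixed $\lambda$ in the ranges below, and infinitely many $t$, there is a family of black-box backtracking instances on $n\le\lambda\log t$ variables with the following properties. Each tree has at most one marked vertex. A walk algorithm with at most $t$ steps of Montanaro's walk, each using $O(1)$ evaluations of $P$ and $h$, decides with bounded error whether that vertex exists. Any bounded-error classical algorithm for this task needs
\begin{enumerate}
\item[(a)] $t^{2+\Omega(\lambda)}$ evaluations of $P$, if $0<\lambda\le1$; here all but one of the variables are boolean;
\item[(b)] $t^{\Omega(\log\lambda)}$ evaluations of $P$, if $\lambda$ exceeds a universal constant; here all the variables are boolean.
\end{enumerate}
\end{thm}

The algorithm in Theorem~\ref{thm:example} is phase estimation at the eigenvalue $i$. Part (b) gives polynomial speedups of arbitrarily high degree in the usual setting for backtracking, where runtimes are exponential in the number of variables. Its dependence on $\lambda$ is optimal.

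\begin{thm}
\label{thm:deep}
Assume that each vertex has $O(1)$ children, and that a probe at $x$ lists the children $y$ together with the probabilities $p_{xy}$. If $n\le\lambda\log t$ with $\lambda\ge2$, then any walk algorithm with $t$ steps can be simulated at cost $t^{O(\log\lambda)}$.
\end{thm}

Thus, on binary trees of depth $n$ and for small fixed $\alpha>0$, the worst-case classical cost of $2^{\alpha n}$ walk steps is $2^{\Theta(\alpha\log(1/\alpha))n}$.

As the simulations are efficient in time as well as in probes, they turn classical hardness assumptions into quantum lower bounds for explicit problems. The randomised exponential time hypothesis (ETH) states that for some $\delta>0$, 3-SAT on $\nu$ variables has no bounded-error classical algorithm running in time $O(2^{\delta\nu})$. Its strong form (SETH) states that there is no $\delta>0$ for which $k$-SAT has such an algorithm running in time $O(2^{(1-\delta)\nu})$ for every $k$~\cite{impagliazzo01}.

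\begin{cor}
\label{cor:sat}
Consider bounded-error SAT algorithms which associate a tree and a walk with each formula, and run a walk algorithm whose test is phase estimation. Assume that the probes have rational answers, and that the probes, the parameters and the acceptance rules are computable in polynomial time.
\begin{enumerate}
\item[(a)] Under randomised SETH, there is no $\delta>0$ such that, for every $k$, an algorithm of this form solves $k$-SAT using trees of depth $o(\nu)$ and $2^{(1/2-\delta)\nu}$ steps.
\item[(b)] Under randomised ETH, no algorithm of this form solves 3-SAT using trees of depth $O(\nu)$, with bounded degree and probes as in Theorem~\ref{thm:deep}, and $2^{o(\nu)}$ steps.
\end{enumerate}
\end{cor}

Montanaro's algorithm attains the exponent $1/2$ in part (a). For general quantum algorithms, the optimality of this exponent is a separate conjecture~\cite{aaronson20,buhrman21}.

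\subsection{Techniques}

A test sees only the spectral measure of $W$ at the root. That measure is encoded by a function $F_r$ from the unit disc to the right half-plane, and $t$ steps correspond to evaluating it at distance about $1/t$ from the unit circle. Each vertex has such a function, obtained by averaging the functions of its children and applying a M\"obius map. So the task is to compute a nested expectation. Sampling naively at each level would multiply the cost by $\poly(t)$ per level.

We instead measure errors in the hyperbolic metric, which the M\"obius maps do not expand. To estimate an average, we evaluate a random child at points successively closer to the circle, and abandon it at a random time which depends on the values seen so far. By the Schwarz--Pick lemma, halving the distance to the circle changes the real part by a factor of at most about 2 in either direction. One direction ensures that our survival probabilities decrease, and the other bounds the variance and the cost. Together they give the exponent 2 in Theorem~\ref{thm:shallow}.

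This method loses a constant factor per level. For Theorem~\ref{thm:deep} we avoid the loss by linearising the recursion along whole paths, as in Newton's method, and approach the circle by polynomial extrapolation.

For Theorem~\ref{thm:example}, we show that at the eigenvalue $i$ unweighted trees can compute arithmetic and harmonic means. In a tree which alternates the two, the result depends strongly on whether small fluctuations are introduced at the even or at the odd levels. A few classical samples reveal almost nothing about which is the case.

\subsection{Other prior work}

Quantum backtracking has been refined to exploit early termination~\cite{ambainis17}, small effective resistance~\cite{jarret18}, variable costs at the vertices~\cite{vihrovs25} and knowledge of the shape of the tree~\cite{lee26}. These bounds all have a square-root form. The lower bounds of~\cite{bennett97,aaronson05} concern the worst-case position of a marked vertex. We are not aware of an earlier quadratic limit which holds for arbitrary promises on the tree. For general graphs, the spectral estimation method of~\cite{cohensteiner18} has a cost exponential in the inverse precision, and quantum walks can achieve exponential speedups~\cite{childs03}.

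The trees of Farhi and Gutmann~\cite{farhi98} are hard for a random walk but easy for other classical algorithms. The closest precedent for Theorem~\ref{thm:example} is the work of Zhan, Kimmel and Hassidim~\cite{zhan12} (see also~\cite{kimmel12}). They showed that NAND trees of depth $n$ with $k$ ``faults'' can be evaluated using $n^22^{O(k)}$ quantum queries, and gave a classical lower bound of $(\log(n/k))^{\Omega(k)}$ for polylogarithmic $k$. We borrow their scheme of composing a gadget which costs the walk a constant factor, and which hides the parity of the levels at which siblings differ. Their gadget has classical cost logarithmic in its depth. Ours has cost polynomial in its depth, which is what is needed to match Theorem~\ref{thm:deep}.

Several of our tools are standard elsewhere. Recursions for waves on trees underlie the NAND tree algorithm~\cite{farhi08}, and Schur functions were used to describe returns of quantum walks in~\cite{grunbaum13}. Froese, Hasler and Spitzer~\cite{froese06} studied tree recursions through hyperbolic contraction. Randomly truncated telescoping sums come from multilevel Monte Carlo~\cite{giles08,rhee15}, and Syed and Wang~\cite{syed23} applied them to nested expectations of fixed depth. Their bounds depend on Euclidean smoothness constants, which here grow with $t$. Estimation by random descents of a tree goes back to Knuth~\cite{knuth75}, and the use of Newton's method on tree recursions is suggested by~\cite{esparza10}.

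\subsection{Organisation}

Section~\ref{sec:shallow} derives the recursion and proves Theorem~\ref{thm:shallow}. Section~\ref{sec:deep} proves Theorem~\ref{thm:deep} and Corollary~\ref{cor:sat}. Section~\ref{sec:example}, which can be read independently, proves Theorem~\ref{thm:example} using a probabilistic lemma from Appendix~\ref{app:hide}. Section~\ref{sec:open} discusses what remains open.

\subsection{Preliminaries}

Let $\HH=\{a\in\mathbb C:\re a>0\}$. We write $\dist$ for hyperbolic distance, which has length element $|da|/\re a$ on $\HH$ and $2|dz|/(1-|z|^2)$ on the unit disc. Integrating along a geodesic and along a line segment, respectively, gives
\begin{align}
\dist(a,b)\le\delta\ &\Longrightarrow\ e^{-\delta}\le\frac{\re a}{\re b}\le e^\delta\ \text{ and }\ |a-b|\le(e^\delta-1)\re b, \label{eq:h1}\\
|a-b|\le\delta\re b,\ \ \delta\le\tfrac12\ &\Longrightarrow\ \dist(a,b)\le2\delta. \label{eq:h2}
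\end{align}

\begin{fact}[Schwarz--Pick and Carath\'eodory]
\label{fact:sp}
A holomorphic map from $\HH$ or from the unit disc into $\HH$ does not increase hyperbolic distances. If $\sum_pg_pz^p$ maps the disc into $\HH$, then $|g_p|\le2\re g_0$ for all $p\ge1$.
\end{fact}

An {\em $\epsilon$-estimate} of $a\in\HH$ is a point within hyperbolic distance $\epsilon$ of $a$. Given a procedure which returns an $\epsilon/3$-estimate with probability at least $3/4$, we can obtain an $\epsilon$-estimate with failure probability at most $\delta$ from $O(\log(1/\delta))$ runs. To do so, return any output lying within $2\epsilon/3$ of more than half of the outputs. We call this {\em amplification}. Whenever a procedure fails to produce a point of $\HH$, we let it return 1.

Finally, set $\rho_k=(2^k-1)/(2^k+1)$, so that $\rho_0=0$ and $\dist(\rho_k,\rho_{k+1})=\ln2$.

\section{Simulating walks on shallow trees}
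\label{sec:shallow}

\subsection{From walks to nested averages}

For $|z|<1$, define $F_x=F_x(z)$ recursively, starting at the leaves, by
\begin{equation}
\label{eq:rec}
\bar F_x=\sum_yp_{xy}F_y,\quad G_x=\frac{1+\omega_x}{1-\omega_x}+(1-p_x)\bar F_x,\quad s_x=\frac{G_x-p_x}{G_x+p_x},\quad F_x=\frac{1+zs_x}{1-zs_x}.
\end{equation}
If $\omega_x=1$ we set $s_x=1$. If $p_x=1$, as at a leaf, the term containing $\bar F_x$ is absent and $s_x=\omega_x$.

The number $(1+\omega_x)/(1-\omega_x)$ is purely imaginary, so $\bar F_x\in\HH$ implies that $|s_x|\le1$ and $F_x\in\HH$. Thus for $p_x<1$ we have $F_x=\Phi_x(\bar F_x)$, where $\Phi_x:\HH\to\HH$ is a holomorphic map determined by $z$ and one probe. As a function of $z$, each $F_x$ is holomorphic and satisfies $F_x(0)=1$.

\begin{lem}
\label{lem:rec}
$F_r(z)=\bra r(I+zW)(I-zW)^{-1}\ket r$.
\end{lem}

\begin{proof}
Choose $w$ with $w^2=z$. Let $\ket\alpha=(I-zW)^{-1}\ket r$ and $\ket\beta=wR_A\ket\alpha$, so that $\ket\alpha=\ket r+wR_B\ket\beta$. Let $\ket{u_x}$ be the projection onto $\mathcal H_x$ of $\ket\alpha$ if $x\in A$, and of $\ket\beta$ if $x\in B$. For every child $y$ of $x$,
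\[ \ip y{u_y}=w\bra yD_x\ket{u_x},\qquad \ip y{u_x}=w\bra yD_y\ket{u_y}. \]
We show by induction from the leaves that $\bra xD_x\ket{u_x}=s_x\ip x{u_x}$. This is immediate if $\omega_x=1$ or $p_x=1$. Otherwise put $c=(1-\omega_x)\ip{\psi_x}{u_x}$, so that $D_x\ket{u_x}=\ket{u_x}-c\ket{\psi_x}$. The claim for $y$ gives $\ip y{u_x}=zs_y(\ip y{u_x}-c\ip y{\psi_x})$, that is,
\[ \ip y{u_x}=-c\,\ip y{\psi_x}(F_y-1)/2. \]
Substituting into the definition of $c$ gives $c\,(G_x+p_x)=2\ip{\psi_x}x\ip x{u_x}$. Hence $\bra xD_x\ket{u_x}=(1-2p_x/(G_x+p_x))\ip x{u_x}$, as claimed. At the root we obtain $\ip r\alpha=1+zs_r\ip r\alpha$, and so $2\ip r\alpha-1=F_r$.
\end{proof}

\begin{lem}
\label{lem:test}
Consider a test with $\tau$ steps, and let $k$ be the least integer with $2^k>4\tau$. There is a real trigonometric polynomial $q^*$ of degree at most $2\tau$, depending only on the test, such that $|q^*|\le7$ and, for a uniformly random angle $\phi$,
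\[ \Pr[\text{test accepts}]=\E_\phi\big[q^*(\phi)\re F_r(\rho_ke^{-i\phi})\big],\qquad \E_\phi\big[\re F_r(\rho_ke^{-i\phi})\big]=1. \]
\end{lem}

\begin{proof}
On an eigenvector of $W$ with eigenvalue $e^{i\theta}$, the test accepts with a probability of the form $q(\theta)=\sum_{|l|\le2\tau}q_le^{il\theta}\in[0,1]$. So it accepts $\ket r$ with probability $\int q\,d\mu$, where $\mu$ is the spectral measure of $\ket r$. Write $\rho=\rho_k$. By Lemma~\ref{lem:rec},
\[ \re F_r(\rho e^{-i\phi})=\sum_{l\in\mathbb Z}\rho^{|l|}\int e^{il(\theta-\phi)}d\mu(\theta). \]
Both identities follow on taking $q^*(\phi)=\sum_lq_l\rho^{-|l|}e^{il\phi}$.

To bound $q^*$, write $\rho^{-|l|}=\rho^l+\rho^{-l}-\rho^{|l|}$. The first two terms evaluate the Laurent polynomial $\sum_lq_lz^l$ on the circles $|z|=\rho^{\pm1}$. There it is bounded by $\rho^{-2\tau}\le e$, by the maximum principle. The third term is a Poisson average of $q$, and so is bounded by 1.
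\end{proof}

To simulate Algorithm~\ref{alg:walk}, it is enough to estimate the acceptance probability of the test to within $\epsilon=1/(200m)$, with failure probability at most $1/200$, and then toss $m$ coins. Note that $\tau/\epsilon=O(t)$.

We regard the coefficients $q_l$ as the description of the test; for phase estimation they are computable with $O(\tau^2)$ operations. By Bernstein's inequality, $q^*$ is $14\tau$-Lipschitz. A table of $O(\tau/\epsilon)$ values, built with $O(t^2)$ operations, therefore gives $q^*$ to within $\epsilon/2$ everywhere. Using the table changes the expectation in Lemma~\ref{lem:test} by at most $\epsilon/2$, so from now on we treat evaluation of $q^*$ as one operation.

\subsection{Estimating one average}

Fix $0<\gamma\le1$; implied constants will not depend on $\gamma$. Call a sequence $F_0,F_1,\ldots$ in $\HH$ {\em slow} if $F_0=1$ and $\dist(F_k,F_{k+1})\le\ln2$ for all $k$. Say that it has {\em price} $\Lambda$ if, for all integers $k,b\ge0$, we can compute a $2^{-b}$-estimate of $F_k$ with probability at least $3/4$, at cost at most $\Lambda2^{(2+\gamma)(k+b)}$.

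\begin{lem}
\label{lem:avg}
Let $c$ be a random index which can be sampled at unit cost. Assume that each $c$ comes with a known weight $a_c\in[-1,1]$ and a slow sequence $(F^c_k)$ of price $\Lambda\ge1$. Given $k,b\ge0$, we can compute, at cost $O(\Lambda\gamma^{-4}2^{(2+\gamma)(k+b)})$, a number $Z$ which with probability at least $3/4$ satisfies
\[ \big|Z-\E_c[a_cF_k^c]\big|\le2^{-b}\,\E_c[\re F_k^c]. \]
\end{lem}

\boxalgm{alg:sample}{Producing one sample $\xi$}{
{\bf Parameters:} $L=k+b$, $\beta=1+\gamma/2$ and $\delta_l=2^{-\max\{0,\,l-k\}}$.
\begin{enumerate}
\item Draw $c$, and draw $U$ uniformly from $[0,1]$. Set $X_0=1$ and $S=1$.
\item For $l=0,\dots,L-1$:
\begin{enumerate}
\item Set $\pi_l=\min_{j\le l}2^{-\beta j}\delta_j\re X_j$. If $U>\pi_l$, go to step 3.
\item Compute a candidate $\delta_{l+1}$-estimate of $F^c_{\min\{l+1,k\}}$, with failure probability at most $e^{-20(L-l)}$.
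\item If the candidate is within distance $3\delta_l$ of $X_l$, call it $X_{l+1}$. Otherwise set $X_{l+1}=X_l$.
\item Add $(X_{l+1}-X_l)/\pi_l$ to $S$.
\end{enumerate}
\item Return $\xi=a_cS$.
\end{enumerate}}

\begin{proof}
Put $\bar\sigma=2^{-b}\E_c[\re F^c_k]$. It is enough to achieve error $O(\bar\sigma)$ for $b\ge1$, since we can then increase $b$ by a constant. We will average independent outputs of Algorithm~\ref{alg:sample}. For the analysis, imagine that the whole sequence $X_0,\dots,X_L$ is generated, independently of $U$.

Fix $c$ for now. Let $T_l=F^c_{\min\{l,k\}}$ be the target at stage $l$, and let $\sigma_l=\delta_l\re T_l$. Since the sequence is slow, \eqref{eq:h1} gives
\begin{equation}
\label{eq:sigma}
\sigma_0=1,\qquad \tfrac12\le\sigma_{l+1}/\sigma_l\le2,\qquad \dist(T_l,T_{l+1})\le\delta_l.
\end{equation}

We first control the effect of failures. Let $l_0$ be the first value of $l$ for which the candidate is wrong, with $l_0=L$ if there is none. Set $\Delta=L-l_0$ and $Q=e^{1+4\Delta}$. As $\Pr[\Delta=j]\le e^{-20j}$, we have $\E[Q^3\mid c]=O(1)$. Before $l_0$, every candidate is accepted by the triangle inequality, so $\dist(X_l,T_l)\le\delta_l$ for $l\le l_0$. Each later stage increases this distance by at most $4\delta_{l_0}$. By \eqref{eq:h1}, for every $l$,
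\[ Q^{-1}\sigma_l\le\delta_l\re X_l\le Q\sigma_l,\qquad |X_{l+1}-X_l|\le20Q\sigma_l. \]
Also $\dist(X_L,T_L)\le(1+4\Delta)\delta_{l_0}$, where $\delta_{l_0}\le\min\{1,2^\Delta\delta_L\}$. By \eqref{eq:h1} and convexity of the exponential,
\[ |X_L-F^c_k|\le Q\delta_{l_0}\re T_L\le Q^2\sigma_L. \]
The upper bound on $\sigma_{l+1}/\sigma_l$ in \eqref{eq:sigma} shows that $2^{-\beta l}\sigma_l$ decreases with $l$. Hence
\[ Q^{-1}2^{-\beta l}\sigma_l\le\pi_l\le Q\,2^{-\beta l}\sigma_l. \]

Now let $c$ be random. We have $\E\sigma_L=\bar\sigma$, and the lower bound on $\sigma_{l+1}/\sigma_l$ gives
\begin{equation}
\label{eq:mean}
\E\sigma_l\le2^{L-l}\bar\sigma.
\end{equation}
Note also that $2^{-L}\le\bar\sigma\le2^L$. Since $1=\pi_0\ge\pi_1\ge\cdots$, stage $l$ is carried out exactly when $U\le\pi_l$. So the average of $\xi$ over $U$ is $a_cX_L$, and
\[ \big|\E\xi-\E_c[a_cF^c_k]\big|\le\E[Q^2\sigma_L]=O(\bar\sigma). \]

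The contribution of stage $l$ to $S$ has second moment
\[ \E\big[|X_{l+1}-X_l|^2/\pi_l\big]\le400\cdot2^{\beta l}\,\E[Q^3\sigma_l]=O(2^L\bar\sigma\,2^{\gamma l/2}), \]
by \eqref{eq:mean}. Minkowski's inequality then gives $\E|\xi|^2=O(\gamma^{-2}2^{\beta L}\bar\sigma)$. With amplification, stage $l$ costs $O(\Lambda(L-l)2^{2\beta l})$. It is carried out with probability $\E\pi_l=O(2^{-\beta l}2^{L-l}\bar\sigma)$, so the expected cost of a sample is
\[ O\Big(\Lambda2^L\bar\sigma\sum_{l<L}(L-l)2^{\gamma l/2}\Big)=O(\Lambda\gamma^{-2}2^{\beta L}\bar\sigma). \]

By Chebyshev's inequality, there is a number $N_0=\Theta(\gamma^{-2}2^{\beta L}/\bar\sigma)$, with $N_0\ge1$, such that the mean of $N$ samples differs from $\E\xi$ by more than $\bar\sigma$ with probability at most $N_0/(16N)$. We do not know $N_0$. However, the expected cost of $4N_0$ samples is at most some $M=O(\Lambda\gamma^{-4}2^{2\beta L})$ which does not depend on $\bar\sigma$.

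So we run independent batches of sizes $1,2,4,\ldots$, stop when the total cost reaches $8M$, and return the mean of the last complete batch. By Markov's inequality, with probability at least $7/8$ some batch of size at least $N_0$ is completed. By a union bound, with probability at least $7/8$ every batch of size at least $N_0$ has mean within $\bar\sigma$ of $\E\xi$. When both events occur, the error is $O(\bar\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
For every vertex $x$ and angle $\phi$, the sequence $F_x(\rho_ke^{-i\phi})$, $k\ge0$, is slow by Fact~\ref{fact:sp}. If $p_x=1$, it has price $O(1)$. Otherwise, assume that the sequences of all the children of $x$ have price $\Lambda$. Apply Lemma~\ref{lem:avg} to a random child, with weights 1 and with $b+1$ in place of $b$. By \eqref{eq:h2}, this gives a $2^{-b}$-estimate of $\bar F_x$. Its image under $\Phi_x$ is a $2^{-b}$-estimate of $F_x$, by Fact~\ref{fact:sp}. So the sequence of $x$ has price $O(\Lambda/\gamma^4)$. By induction, the sequences of the root have price $O((C/\gamma^4)^n)$ for a universal $C$.

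Apply Lemma~\ref{lem:avg} once more, with index $\phi$, weight $q^*(\phi)/7$, $k$ as in Lemma~\ref{lem:test}, and $2^{-b}=\Theta(\epsilon)$. By Lemma~\ref{lem:test}, $7\re Z$ estimates the acceptance probability of the test to the required accuracy. The median of $O(1)$ runs has the required failure probability. Since $2^{k+b}=O(\tau/\epsilon)=O(t)$, the bound follows after enlarging $C$. The particular cases follow on taking $\gamma=\min\{1,(n+1)/\log t\}$ or $\gamma=\lambda$.
\end{proof}

\section{Simulating walks on trees of bounded degree}
\label{sec:deep}

In this section we make the assumptions of Theorem~\ref{thm:deep}, and constants may depend on the bound on the degree. Again fix $0<\gamma\le1$. The {\em height} of a vertex is $n$ minus its depth. Say that precision $\epsilon$ is {\em available at $z$ with overhead $\Lambda$} if, for every vertex $x$ of height $\ell$, we can compute an $\epsilon$-estimate of $F_x(z)$ with probability at least $3/4$, at cost at most $\Lambda2^{\gamma\ell}$.

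\begin{lem}
\label{lem:newton}
There is a small $\epsilon_0=\Theta(\gamma^{14})$ with the following property. If precision $\epsilon_0$ is available at $z$ with overhead $\Lambda\ge1$, then every precision $\epsilon\le1$ is available at $z$ with overhead $\Lambda\epsilon^{-6}$.
\end{lem}

\begin{proof}
There is nothing to prove for $\epsilon\ge\epsilon_0$. Let $\epsilon<\epsilon_0$, fix a vertex $v$ of height $\ell$, and set $\delta=c\sqrt\epsilon$ for a small constant $c$. First suppose that, for every vertex $x$ at distance $j\ge0$ below $v$, we are given a $\delta_j$-estimate $X_x$ of $F_x$, where $\delta_j=\delta/(j+1)^2$.

If $p_x<1$, put $\bar X_x=\sum_yp_{xy}X_y$ and $Y_x=\Phi_x(\bar X_x)$. By \eqref{eq:h1}, $|\bar F_x-\bar X_x|=O(\delta_j)\re\bar X_x$, so $Y_x$ is an $O(\delta_j)$-estimate of $F_x$. Fact~\ref{fact:sp} gives $|\Phi_x'(\bar X_x)|\le\re Y_x/\re\bar X_x$. It also shows that $|\Phi_x-Y_x|=O(\re Y_x)$ on the Euclidean disc of radius $\frac12\re\bar X_x$ about $\bar X_x$. By Cauchy's estimates,
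\[ F_x=Y_x+\Phi'_x(\bar X_x)(\bar F_x-\bar X_x)+O(\delta_j^2)\re Y_x. \]
Define
\[ e_x=\frac{F_x-X_x}{\re X_x},\qquad b_x=\frac{Y_x-X_x}{\re X_x},\qquad a_x=\frac{\Phi_x'(\bar X_x)\re\bar X_x}{\re X_x},\qquad \tilde p_{xy}=\frac{p_{xy}\re X_y}{\re\bar X_x}. \]
The numbers $\tilde p_{xy}$ form a probability distribution on the children of $x$, and
\begin{equation}
\label{eq:linear}
e_x=b_x+a_x\sum_y\tilde p_{xy}e_y+O(\delta_j^2),\qquad |b_x|=O(\delta_j),\qquad |a_x|\le1+O(\delta_j).
\end{equation}
If $p_x=1$, we know $F_x$ exactly and set $b_x=e_x$.

Descend along a random path $v=x_0,x_1,\ldots$ using the probabilities $\tilde p$, stopping at a vertex with $p_x=1$. Let $\zeta=\sum_ja_{x_0}\cdots a_{x_{j-1}}b_{x_j}$. As $\sum_j\delta_j=O(\delta)$, all the products are $O(1)$. Hence $|\zeta|=O(\delta)$, and unrolling \eqref{eq:linear} gives $\E\zeta=e_v+O(\delta^2)$. With probability at least $7/8$, the mean $\hat\zeta$ of $N=\lceil\delta^{-2}\rceil$ descents is therefore within $O(\delta^2)$ of $e_v$. If $c$ is small enough, $X_v+\hat\zeta\re X_v$ is then an $\epsilon$-estimate of $F_v$.

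In the actual algorithm, each $X_x$ is computed recursively when it is first needed, and is then stored. We need $O(N)$ of these at each distance $j$, and amplify each to failure probability a small multiple of $1/(N(j+1)^2)$. Compare this with an ideal execution in which every wrong estimate is replaced with the true value. The analysis above applies to the ideal execution, and the two agree with probability at least $7/8$. So the algorithm succeeds with probability at least $3/4$.

We bound the cost by induction on $\ell$ and then on $\lceil\log(1/\epsilon)\rceil$. This is legitimate because the calls at distance $j=0$ ask for precision $\delta/3\ge2\epsilon$, provided that $\epsilon_0$ is small. At distance $j$ there are $O(\epsilon^{-2}(j+1))$ calls, each with precision $\delta_j/3$. The total cost is at most
\[ \sum_{j\ge0}O(\epsilon^{-2}(j+1))\cdot\Lambda(\delta_j/3)^{-6}2^{\gamma(\ell-j)}=O(\epsilon^{-5})\,\Lambda2^{\gamma\ell}\sum_{j\ge0}(j+1)^{13}2^{-\gamma j}=O(\gamma^{-14}\epsilon^{-5})\,\Lambda2^{\gamma\ell}. \]
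This is at most $\Lambda\epsilon^{-6}2^{\gamma\ell}$ when $\epsilon_0$ is a small enough multiple of $\gamma^{14}$.
\end{proof}

\begin{lem}
\label{lem:extend}
Let $|z|\ge1/2$. There are $O(\log(1/\epsilon_0))$ points $z'$, each with $\dist(0,z')\le\dist(0,z)-\ln(9/5)$, such that for any vertex $x$ an $\epsilon_0$-estimate of $F_x(z)$ can be computed from $\Theta(\epsilon_0^2)$-estimates of the values $F_x(z')$.
\end{lem}

\begin{proof}
Let $\varphi$ be an automorphism of the disc with $\varphi(1/2)=z$ and with $\varphi(0)$ on the segment from 0 to $z$. Then $\dist(0,\varphi(0))=\dist(0,z)-\ln3$. Take the points $z'=\varphi(w_l)$, where $w_l=\frac14e^{2\pi il/k}$ for $0\le l<k$. Each is at distance $\ln(5/3)$ from $\varphi(0)$, which gives the stated bound on $\dist(0,z')$.

Write $g(w)=F_x(\varphi(w))=\sum_pg_pw^p$. Interpolate $g$ at the points $w_l$ by a polynomial of degree less than $k$, and evaluate it at $1/2$. The interpolant of $w^p$ is $4^{-(p-p')}w^{p'}$, where $p'=p\bmod k$, and its value at $1/2$ is at most $2^{-p}$. By Fact~\ref{fact:sp}, the interpolation error is $O(2^{-k})\re g_0$.

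Errors of size $\eta$ in the data change the $p$'th coefficient by at most $4^p\eta$, and so change the result by at most $2^k\eta$. On $|w|\le1/2$, the real part of $g$ is within a factor of 3 of $\re g_0$. It therefore suffices to take $k=\log(1/\epsilon_0)+O(1)$, and a precision which is a small multiple of $\epsilon_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
First let $|z|\le1/2$. Then $\re F_x(z)\ge1/3$, so by Fact~\ref{fact:sp} the first $k=O(\log(1/\epsilon_0))$ Taylor coefficients of $F_x$ give an $\epsilon_0$-estimate. By \eqref{eq:rec}, these coefficients can be computed from the first $k$ levels below $x$. So precision $\epsilon_0$ is available at $z$ with overhead $\poly(1/\epsilon_0)$.

Applying Lemma~\ref{lem:newton}, amplification and Lemma~\ref{lem:extend} in turn increases by $\ln(9/5)$ the hyperbolic radius within which precision $\epsilon_0$ is available. It multiplies the overhead by $\poly(1/\epsilon_0)$. After $O(\log t)$ rounds we reach the circle used in Lemma~\ref{lem:test}. A last application of Lemma~\ref{lem:newton} gives estimates of $F_r$ on that circle, to any precision $1/\poly(t)$, at cost $2^{\gamma n}(2/\gamma)^{O(\log t)}$.

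The quantity averaged in Lemma~\ref{lem:test} is $O(t)$, so $\poly(t)$ amplified estimates at random angles give the acceptance probability accurately enough. Taking $\gamma=1/\lambda$ makes $2^{\gamma n}\le t$, and the total cost is $t^{O(\log\lambda)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sat}]
In both simulations, all tolerances, survival probabilities and real parts of the values being estimated are at least $2^{-\poly(n,\log t)}$. The maps $\Phi_x$ are rational and can be evaluated exactly. Angles, evaluation points, estimates and samples can be rounded to $\poly(n,\log t)$ bits with an effect far below these tolerances, using Fact~\ref{fact:sp} for the evaluation points. So the runtime is the cost multiplied by a polynomial.

For (a), we may assume that $\delta<1/2$. Theorem~\ref{thm:shallow} with $\gamma=\delta$ gives a runtime of $2^{(1/2-\delta)(2+\delta)\nu+o(\nu)}=O(2^{(1-\delta)\nu})$. For (b), fix a small $\alpha>0$ and apply Theorem~\ref{thm:deep} with $2^{\alpha\nu}$ as the bound on the number of steps and $\lambda=O(1/\alpha)$. The runtime is $2^{O(\alpha\log(1/\alpha))\nu}$, and $\alpha$ can be taken arbitrarily small.
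\end{proof}

\section{From logarithmic depth to superquadratic speedups}
\label{sec:example}

Both parts of Theorem~\ref{thm:example} come from one construction.

\begin{prop}
\label{prop:example}
There is a universal integer $C_1\ge2$ with the following property. For each power of two $K\ge2$, all sufficiently large $j$ and all $N\ge2$, there is a family of instances on $n\le C_1jK^2$ variables, each with at most one marked vertex. One variable has domain size $N$ and the others are boolean. A walk algorithm with at most $C_1^j\sqrt N$ steps of Montanaro's walk, each using $O(1)$ evaluations, detects the marked vertex with error at most $1/3$. Any classical algorithm which does so needs at least $NK^{j/2}/6$ evaluations of $P$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
For (a), fix $K\ge C_1^6$ and take $N=4^{Mj}$, where $M=\lceil C_1K^2/\lambda\rceil$. With $t=C_1^j\sqrt N$ we have $n\le\lambda\log t$. The classical bound is at least $t^2C_1^j/6$, and $C_1^j=t^{\Omega(\lambda)}$. For (b), take $N=2$ and $t=2C_1^j$, and let $K$ be the largest power of two with $C_1K^2\le\lambda$. Then $n\le\lambda j\le\lambda\log t$ and $K^{j/2}=t^{\Omega(\log\lambda)}$.
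\end{proof}

\subsection{Arithmetic with trees}

For a real function $f$ on the vertices of a tree, define the {\em current} at $x$ to be $\sum_{y\sim x}(\sqrt2f(y)-f(x))$, where the sum is over the neighbours of $x$. A {\em wave} on a rooted tree $S$ is a function whose current vanishes everywhere except possibly at the root. Its {\em state} $(V,I)$ consists of its value and its current at the root. Its {\em energy} is the sum of $f(x)^2$ over the other vertices. We say that $S$ has {\em value} $y$ and energy $c$ if it has a wave with state $(1,y)$ and energy at most $c$. We will see below that waves give eigenvectors of $W$ with eigenvalue $i$.

Let $ES$ be obtained from $S$ by placing a new root above the old one. A wave on $S$ extends uniquely to $ES$, and its state becomes $((V-I)/\sqrt2,(V+I)/\sqrt2)$. This is a rotation by $\pi/4$. A single vertex has value 0, so paths with one and three edges have values $1$ and $-1$. We denote these two paths by $\mathbf 1$ and $-\mathbf 1$.

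Four applications of $E$ negate the state, which we can undo by negating the wave. To {\em attach} $S$ at a vertex means to identify that vertex with the root of $E^4S$. Let $S_1+S_2$ be a new root with $S_1$ and $S_2$ attached. Waves with states $(V,I_1)$ and $(V,I_2)$ combine into a wave with state $(V,I_1+I_2)$. Finally, define $\iota S=E^2S$ and $\kappa S=E(S+\mathbf 1)+\mathbf 1$. These act on states by
\[ \iota:(V,I)\mapsto(-I,V),\qquad \kappa:(V,I)\mapsto(-I/\sqrt2,\sqrt2V), \]
and so on values by $y\mapsto-1/y$ and $y\mapsto-2/y$. Thus $\iota\kappa$ halves a value and $\kappa\iota$ doubles it.

Each of the operations $+$, $\iota$ and $\kappa$ adds $O(1)$ to the depth and leaves every vertex with at most two children. It adds to the energy at most a constant times the squared lengths of the input states. All three are odd functions of the values. So exchanging the arguments $\mathbf 1$ and $-\mathbf 1$ in an expression built from them gives a tree $-S$, which has the negated value and obeys the same bounds on the energy.

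If $S_1,S_2$ have values $y_1,y_2\in[1,4]$ and energies $c_1,c_2$, then
\begin{align*}
\iota\kappa(S_1+S_2)&\text{ has value }y=\frac{y_1+y_2}2\text{ and energy }\frac{c_1+c_2}2+O(1),\\
\kappa(\iota S_1+\iota S_2)&\text{ has value }y=\frac2{1/y_1+1/y_2}\text{ and energy }\frac{y^2c_1}{2y_1^2}+\frac{y^2c_2}{2y_2^2}+O(1).
\end{align*}
We call these the arithmetic and harmonic means of $S_1$ and $S_2$. In both cases, the ratio of energy to value is a convex combination of $c_1/y_1$ and $c_2/y_2$, plus $O(1)$. So $\ell$ levels of means increase the largest such ratio by only an additive $O(\ell)$.

\subsection{Hiding a bit}

We define random trees of {\em level} $j$, each carrying a bit. The value will be $a_j$ for bit 0 and $b_j$ for bit 1, where $1\le a_j<2$ and $1\le b_j-a_j<2$. At level 0 the two trees are $\mathbf 1$ and $\mathbf 1+\mathbf 1$. A tree of level $j\ge1$ is built as follows.

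\begin{enumerate}
\item Take a complete binary expression of depth $2K^2$, with arithmetic means at even depths and harmonic means at odd depths. Call the arithmetic nodes {\em active} if the bit is 1, and the harmonic nodes active if it is 0.
\item Each active node independently gives $+1$ to a random one of its two children and $-1$ to the other. The {\em label} of a node is the sum of the numbers given to it and to its ancestors.
\item Replace each bottom node, with label $s$, by a balanced arithmetic mean of $4K$ trees of level $j-1$. A uniformly random set of $2K+[s]$ of these carry bit 1, where $[s]$ is $s$ clipped to $[-K,K]$. Given their bits, these trees are independent.
\item Double the value and add $-\mathbf 1$, each a number of times specified below.
\end{enumerate}

A bottom node has value $y(s)=a_{j-1}+(b_{j-1}-a_{j-1})(2K+[s])/(4K)\in[1,4]$. By induction from the bottom, once the bit is fixed the value of a node depends only on its depth and its label. In particular, the two children of an inactive node have equal values. So before step 4 the value is $b'=\E[y(s)]$ for bit 1 and $a'=1/\E[1/y(s)]$ for bit 0, where $s$ is a sum of $K^2$ independent random signs.

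For independent copies $y,y'$ of $y(s)$,
\[ b'-a'=\frac{a'}2\,\E\Big[\frac{(y-y')^2}{yy'}\Big]\ge\frac{\operatorname{Var}y}{16}=\Omega(1). \]
The last step holds because $[s]$ is symmetric and, by the Paley--Zygmund inequality, $\Pr[s^2\ge K^2/2]\ge1/12$. Also $b'-a'<2$. So $O(1)$ doublings bring the gap into $[1,2)$, after which $O(1)$ additions of $-\mathbf 1$ bring the smaller value into $[1,2)$. This defines step 4, which is the same for both bits.

The energies satisfy $c_j=O(c_{j-1}+K^2)$, with a constant independent of $K$. Hence a tree of level $j$ has energy $O(C_0^jK^2)$ for a universal constant $C_0$, and depth $O(jK^2)$. Call the positions of its level-0 subtrees {\em slots}. Outside the slots the tree is fixed, so it is described by one bit per slot. We prove the following in Appendix~\ref{app:hide}.

\begin{lem}
\label{lem:hide}
Specify the bits in any $q$ slots of a tree of level $j$. Let $\mu^\beta$ be the probability of this specification when the tree carries bit $\beta$. Then $\mu^\beta\ge(1-q^2/K^j)\mu^{1-\beta}$ for $\beta\in\{0,1\}$.
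\end{lem}

Fix two trees $S_0$ and $S_1$ of level $j$, carrying bits 0 and 1. For a random tree $S$ of level $j$, define the {\em gate}
\[ \iota(S+(-S_0))+\iota(S_0+(-S_1)). \]
If $S$ carries bit 1, the values of the two terms cancel, and the gate has a wave with state $(1,0)$. We then call it {\em open}. If $S$ carries bit 0, the first term has a wave with state $(0,1)$. Taking the zero wave on the second term shows that the gate does too, and we call it {\em closed}. Both waves have energy $O(C_0^jK^2)$.

\subsection{The instances}

A path with two edges leads from the root $r$ to a {\em junction}, from which $N$ {\em corridors} descend. A corridor is a path with four edges, with a gate attached at its midpoint. Each corridor ends at a new junction with two corridors, and this continues for $L=j\log K$ further layers. The last corridors end at $N2^L$ leaves, which we call {\em exits}. All junctions and exits have depth congruent to 2 modulo 4.

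Choose an exit $w$ uniformly at random. The gates on the path from $r$ to $w$ are open, and all the others are closed; they are otherwise independent. In a yes-instance $w$ is marked, and in a no-instance nothing is marked. Finally, attach at $r$ a tree of value $1/n$ and energy $O(1)$, obtained by halving $\mathbf 1$ a total of $\log n$ times. Here $n=\Theta(jK^2)$ is a power of two exceeding the depth of the whole tree.

This tree defines a backtracking instance. The heuristic chooses the first unassigned variable, and the value of the $\ell$'th variable selects a child at depth $\ell$. The predicate follows an assignment down from the root. It returns true if it reaches a marked vertex, false if it leaves the tree, and indeterminate if it first meets an unassigned variable. An evaluation on any partial assignment depends on at most one slot or one exit. The $N$ children of the first junction are always present, and every other vertex has at most two children, so a step of the walk needs $O(1)$ evaluations.

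\begin{proof}[Proof of Proposition~\ref{prop:example}]
We start with the quantum algorithm. Define functions $f$ and $g$ on the path from $r$ to $w$ by $f=\cos(\pi\ell/4)$ and $g=\sin(\pi\ell/4)$ at depth $\ell$. The two path edges at any interior vertex contribute zero to its current in total. Extend each function to the rest of the tree as follows.
\begin{itemize}
\item On an open gate, use the appropriate multiple of its wave with state $(1,0)$.
\item On a corridor which leaves the path at a junction with value $V$, give the next vertex the value $V/\sqrt2$ and the midpoint the value 0. On its gate, which is closed, use the wave with state $(0,-V)$. Everything further along the corridor has value 0.
\item On the tree attached at $r$, use the wave with state $(1,1/n)$ for $f$, and zero for $g$.
\end{itemize}
Neither an open gate nor a side corridor contributes to the current on the path. So both functions have zero current except possibly at $r$ and $w$. At $r$, their states are $(1,1/n)$ and $(0,1)$. At $w$, we have $f(w)=0$, while the current of $g$ is zero.

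Let $\zeta=e^{i\pi/4}$. For $u\in\{f,g\}$ and a vertex $y\ne r$, let $a\in A$ and $b\in B$ be the ends of the edge from $y$ to its parent, and set
\[ \ip yu=u(a)-\zeta u(b),\qquad \ip y{u'}=iu(a)-\zeta u(b). \]
At an unmarked vertex $x\ne r$, the operator $D_x$ subtracts twice the mean of the amplitudes in $\mathcal H_x$. If the current at $x$ is zero, the mean of $u$ over the neighbours of $x$ is $u(x)/\sqrt2$. For $x\in A$, the mean amplitude of $\ket u$ is then $(1-i)u(x)/2$, so $D_x$ maps $\ket u$ to $\ket{u'}$ on $\mathcal H_x$. For $x\in B$, the mean amplitude of $\ket{u'}$ is $-u(x)/\sqrt2$, so $D_x$ maps $\ket{u'}$ to $i\ket u$ on $\mathcal H_x$.

To treat the root, let $\ket\chi=n^{-1/2}\ket r+\sum_y\ket y$, where the sum is over its two children. This vector is proportional to $\ket{\psi_r}$.

In a yes-instance, set $\ip rf=n^{-1/2}$. On $\mathcal H_r$ we have $\ket f=\ket\chi-\zeta\sum_yf(y)\ket y$, where $\sqrt2\sum_yf(y)=2+1/n=\ip\chi\chi$. So $D_r$ maps this vector to $i\ket\chi-\zeta\sum_yf(y)\ket y$. At $w\in A$ we have $D_w=I$ and $\ip wf=\ip w{f'}$. Hence
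\[ W\ket f=i\ket f. \]
In a no-instance, set $\ip rg=\zeta\sqrt{n/2}$. Then $\ip\chi g=0$, so $D_r$ leaves $\ket g$ unchanged. Also $\ket g$ and $\ket{g'}$ agree on the children of $r$, since $g(r)=0$. Thus $W$ multiplies every amplitude of $\ket g$ by $i$, except that it fixes the amplitude at $r$. Hence
\[ (W-iI)\ket g=\sqrt n\,\ket r. \]

The function $f$ vanishes at every junction, so among the gates it is nonzero only on the $L+1$ open ones. The function $g$ is nonzero on at most $N+L$ gates. Only the first junction can have degree greater than 3. So there is an integer $\Gamma=O(nC_0^jK^2)$ such that $\|\ket f\|^2\le\Gamma$ and $\|\ket g\|^2\le N\Gamma$.

Let $\tau$ be a power of two between $6\Gamma\sqrt N$ and $12\Gamma\sqrt N$. Phase estimation with $\log\tau$ control qubits returns the eigenvalue $i$ with probability $\|\tau^{-1}\sum_{s<\tau}(-iW)^s\ket r\|^2$. In a yes-instance, this is at least $|\ip fr|^2/\|\ket f\|^2\ge1/(n\Gamma)$. In a no-instance the sum telescopes, and the probability is at most $4\|\ket g\|^2/(n\tau^2)\le1/(9n\Gamma)$.

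Run this test $2n\Gamma$ times, and answer yes if it ever returns $i$. The error probability is at most $\max\{e^{-2},2/9\}$. The number of steps is $O(n^3K^4C_0^{2j}\sqrt N)$. For fixed $K$ and large $j$, this is at most $C_1^j\sqrt N$ whenever $C_1>C_0^2$.

For the classical bound, it suffices to consider a deterministic algorithm which reads $q$ slots or exits. Let $\mu$ be the distribution of its transcript when all the gates are closed and nothing is marked. Fix a transcript in the support of $\mu$. For $1\le l\le N$, let $q_l$ be the number of slots it reads in the $l$'th branch below the first junction.

Suppose that $w$ lies in branch $l$ and is not read. Apply Lemma~\ref{lem:hide} to each gate on the path to $w$. Whether or not $w$ is marked, the probability of the transcript is at least its probability under $\mu$ multiplied by
\[ \max\{0,\,1-q_l^2/K^j\}\ge1-q_l/K^{j/2}. \]
Now average over $w$. In both the yes and the no case, the distribution of the transcript is at least
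\[ \Big(1-\frac q{NK^{j/2}}-\frac q{N2^L}\Big)\mu. \]
Since $2^L=K^j$, the two distributions are within total variation distance $2q/(NK^{j/2})$. To achieve error at most $1/3$, this distance must be at least $1/3$.
\end{proof}

\section{Extending the simulations?}
\label{sec:open}

We close with three respects in which these results stop short.

\begin{enumerate}
\item More general quantum algorithms. Theorems~\ref{thm:shallow} and~\ref{thm:deep} do not cover algorithms which measure the position of the walk, change the walk during a test, or use other diffusion operators. Some restriction is unavoidable. The phases at the leaves of a tree of depth 1 can encode an instance of Forrelation, which an unrestricted quantum algorithm solves with $O(1)$ queries but which is classically hard~\cite{aaronson15}.

\item The exponent at small depth. For $n=\lambda\log t$ and small $\lambda$, the largest speedup exponent lies between $2+\Omega(\lambda)$ and $2+O(\lambda\log(1/\lambda))$. A simulation with cost $t^22^{O(n)}$ would close this gap.

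\item The exponent $1/2$ on binary trees. For the $O(\sqrt{Tn})$ bound, it matters little whether a large domain is encoded in bits. Beyond that bound it matters greatly. Suppose that we group the variables of Theorem~\ref{thm:example}(b) into blocks of slowly growing size. By Theorem~\ref{thm:shallow}, Montanaro's walk on the resulting tree has a speedup of exponent at most $2+o(1)$. We do not know whether every walk algorithm with $2^{(1/2-\delta)n}$ steps on a binary tree of depth $n$ can be simulated at cost $2^{(1-\delta')n}$ for some $\delta'>0$. Theorem~\ref{thm:deep} gives such a saving only when $1/2-\delta$ is below a small constant. A positive answer would extend Corollary~\ref{cor:sat}(a) to trees which assign one variable at a time.
\end{enumerate}

\appendix

\section{Proof that few slots reveal little}
\label{app:hide}

Here we prove Lemma~\ref{lem:hide}. For $a,b\ge0$, write $a\approx_\epsilon b$ if $a\ge(1-\epsilon)b$ and $b\ge(1-\epsilon)a$. This relation is preserved by taking averages, and the errors add when we chain or multiply such relations. We show by induction on $j$ that $\mu^0\approx_{q^2/K^j}\mu^1$. For $j=0$, either $q=0$ and both probabilities are 1, or $q=1$ and the claim is vacuous.

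Let $j\ge1$, and let $v$ be a node at even depth in the expression of step 1. Let $q_v$ be the number of specified slots below $v$, and put $\epsilon_v=q_v^2/K^j$. Let $\mu_v^\beta(s)$ be the probability that these slots are as specified, when the bit is $\beta$ and the construction below $v$ is started with an arbitrary integer label $s$.

We first claim that changing the label has little effect:
\begin{equation}
\label{eq:label}
\mu_v^\beta(s)\approx_{\epsilon_v}\mu_v^\beta(s+1).
\end{equation}
Let $v$ be a bottom node, with $q_l$ specified slots in its $l$'th subtree. If $[s]=[s+1]$, there is nothing to prove. Otherwise, we can pass from label $s$ to label $s+1$ by changing a uniformly random 0, among the bits of the $4K$ subtrees, into a 1. There are at least $K$ choices. By induction, choosing subtree $l$ multiplies the conditional probability of the specification by at least $1-q_l^2/K^{j-1}$. Averaging gives
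\[ \mu_v^\beta(s+1)\ge\Big(1-\sum_lq_l^2/K^j\Big)\mu_v^\beta(s)\ge(1-\epsilon_v)\mu_v^\beta(s). \]
Changing a random 1 into a 0 gives the reverse inequality. For a general node $v$, condition on the signs given out below it. The probability is then a product over bottom nodes $v'$, and $\sum_{v'}\epsilon_{v'}\le\epsilon_v$. This proves \eqref{eq:label}.

We now show, by induction from the bottom, that $\mu_v^0(s)\approx_{\epsilon_v}\mu_v^1(s)$ for all $s$. At a bottom node the two sides are equal. Otherwise, let $v_1,\dots,v_4$ be the grandchildren of $v$, numbered so that $q_{v_1}$ is largest. Then
\[ \mu_v^\beta(s)=\E\prod_{l=1}^4\mu_{v_l}^\beta(s+s_l) \]
for random signs $s_1,\dots,s_4$. Their joint distribution depends on $\beta$, but $s_1$ is uniform in either case. By \eqref{eq:label}, with error $\sum_{l\ge2}\epsilon_{v_l}$ we can replace the right-hand side by
\[ \frac{\mu^\beta_{v_1}(s+1)+\mu_{v_1}^\beta(s-1)}2\,\prod_{l=2}^4\mu_{v_l}^\beta(s). \]
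By induction, the values of this expression for $\beta=0$ and $\beta=1$ agree with error $\sum_l\epsilon_{v_l}$. So the total error is at most
\[ K^{-j}\Big(\sum_lq_{v_l}^2+2\sum_{l\ge2}q_{v_l}^2\Big)\le K^{-j}\Big(\sum_lq_{v_l}^2+2q_{v_1}\sum_{l\ge2}q_{v_l}\Big)\le\epsilon_v. \]
Taking $v$ to be the top node and $s=0$ completes the proof. \qed

\end{document}
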